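# How Many Nodes Witness the Failure of Graph Neural Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

The answer is three. Fereydounian, Hassani and Karbasi showed that, on weighted graphs with distinct node features, whether a graph neural network (GNN) can generate a function is decided by its behavior under swaps of two nodes. We ask whether any test on a bounded number of nodes survives when features may coincide. We prove that: (i) if a graph function agrees with some GNN whenever everything except three nodes and their incident edges is frozen, then a single GNN generates it on all graphs, without feature augmentation; (ii) three cannot be replaced by two; (iii) the functions generated by GNNs are exactly the permutation-compatible functions that satisfy one further constraint on three nodes; (iv) for weights on $q$-element sets of nodes, the same principle holds with $2q$ nodes; (v) at every higher level of the Weisfeiler–Lehman hierarchy, the number of nodes needed is linear in the size of the graph. The main tool is a rewiring theorem for equitable partitions. It also shows that any two regular factorizations of a complete $q$-uniform hypergraph are connected by changes at $2q$ vertices at a time.

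## 1 Introduction

A graph neural network (GNN) computes a vector at each node of a graph by repeatedly aggregating messages from the other nodes. Before training such a model, one would like to know whether the target function is within its reach. The most useful answer is a short list of constraints that can be checked on the function itself.

Fereydounian, Hassani and Karbasi [8] gave such a list for weighted graphs with *distinct* node features. There, a GNN generates a function exactly when the function is permutation compatible, and it is enough to verify this for transpositions. A transposition alters two nodes and their incident edges, and leaves the rest of the graph alone. So every obstruction can be seen at two nodes.

When features coincide, permutation compatibility is no longer sufficient, as the min-cut value shows [8]. The usual replacement is invariance under the Weisfeiler–Lehman test (1-WL). That condition is global, since it compares graphs that may differ on most of their edges. For example, 1-WL cannot distinguish any two proper edge colorings of the complete graph $K_n$ by the weights $1,\dots,n-1$. In this paper, we ask whether every obstruction can still be seen at a bounded number of nodes, and we find the exact number.

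**Our contributions** are the following.

1. We prove a local-to-global principle. A function that is generated by a GNN in every three nodes separately is generated by a GNN in all nodes jointly. The principle has a continuous and an approximate version.
2. We show that two nodes are not enough, for every $n\ge 10$.
3. We characterize the functions that GNNs generate on arbitrary features by local functional constraints. Besides permutation compatibility, one needs only invariance under *admissible shuffles* at three nodes.
4. We extend the principle to weights of any arity $q$, with $2q$ nodes. As a by-product, we connect all regular factorizations of a complete hypergraph by local moves.
5. We show that no such principle holds for the $k$-dimensional Weisfeiler–Lehman test when $k\ge2$.

### 1.1 Related Work

GNNs have the separating power of 1-WL [10, 15, 18], and they approximate the continuous functions that respect it [3, 9]. Our Lemma A.1 is a routine version of these facts for the model of [8]. The new content is that the resulting equivalence of weighted graphs is generated by changes at three nodes.

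Two special cases were known. For unweighted graphs, classical switches of two edges connect all graphs with the same refinement colors, which Stamm et al. [17] use for sampling. Such a switch involves the edges at two nodes, so by Theorem 3.2 this approach cannot extend to weights. For edge colorings of a complete *bipartite* graph with prescribed color degrees, constant on one side, Aksen, Miklós and Zhou [1, Theorem 4.7] proved that changes at three vertices suffice. They extended results of Jacobson and Matthews [12] and Pittenger [16] on Latin squares. Their theorem covers the edges between two classes of indistinguishable nodes. It does not cover the edges inside a class, or hyperedges.

Inside a class, the problem contains that of connecting the 1-factorizations of $K_n$. Kaski et al. [13] studied switches at two vertices for these objects. Cameron [6] proposed a chain that passes through improper factorizations, which we do not study here.

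Our proof borrows three ideas. The order of the induction is that of the proof of Baranyai's theorem [4]. Balancing two vertices along a path of colors is a standard device, which we use in the form given by Dotan and Linial [7, Lemma 2]. Passing through slightly defective objects, and performing a long switch one entry at a time, come from [12]; see also [2]. Our lower bound uses the known rigidity of the cyclic Latin square of order five under changes to two rows, which is recalled in [1].

**Consequences for impossibility proofs.** The hexagon and the two triangles form the standard pair on which GNNs fail, and they differ only in the edges at two nodes. Our results show that a pair of nearly this form is always available. If a permutation-compatible function is out of reach, then it separates two graphs that differ only in the edges at three nodes, and on which every GNN has identical outputs.

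## 2 Preliminaries

We fix $n\ge2$ and $d\ge1$, write $[n]=\{1,\dots,n\}$, and denote multisets by $\#\{\cdot\}$. The first three definitions follow [8].

**Definition 2.1 (Graphs and graph functions).** A graph $G=(W,X)$ on the node set $[n]$ has a feature $x_i\in\mathbb R^d$ at each node and a weight $w_{i,j}=w_{j,i}\in\mathbb R$ on each pair of distinct nodes. Every such pair is called an edge. The set of these graphs is $\mathcal G_{n,d}$. A graph function is a tuple $F=(f_1,\dots,f_n)$ of maps from $\mathcal G_{n,d}$ to a common Euclidean space.

**Definition 2.2 (GNN).** A GNN computes $h_i^{(0)}=x_i$ and
$$h_i^{(k)}=\sum_{j\ne i}\phi_k\big(h_i^{(k-1)},h_j^{(k-1)},w_{i,j}\big),\qquad k\ge 1, \tag{1}$$
where the $\phi_k$ are arbitrary maps between Euclidean spaces. A graph function $F$ is *generated on* $\mathcal U\subseteq\mathcal G_{n,d}$ if, for some GNN and some finite $k$, we have $h_i^{(k)}(G)=f_i(G)$ for all $i\in[n]$ and $G\in\mathcal U$. When $\mathcal U=\mathcal G_{n,d}$, we say that $F$ is *generated*. Features are never augmented.

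**Definition 2.3 (Permutation compatibility).** For a permutation $\pi$ of $[n]$, let $G^\pi$ have the feature $x_{\pi(i)}$ at node $i$ and the weight $w_{\pi(i),\pi(j)}$ on the edge $\{i,j\}$. We call $F$ permutation compatible if $f_i(G^\pi)=f_{\pi(i)}(G)$ for all $G$, $\pi$ and $i$.

We next formalize what it means to look at a few nodes at a time.

**Definition 2.4 (Slices).** The *slice* of $G$ at $S\subseteq[n]$ consists of all graphs that have the same features as $G$ outside $S$ and the same weights as $G$ on the edges disjoint from $S$. It is a *$k$-slice* if $|S|\le k$. We call $F$ *$k$-locally generated* if it is generated on every $k$-slice. Different slices may use unrelated GNNs.

**Definition 2.5 (Equitable partitions).** Let $P$ be a partition of $[n]$ into *cells*. The *type* of an edge is the multiset of the cells of its nodes. The *profile* of node $i$ is
$$\#\{(\operatorname{type}(e),w_e)\mid e\ni i\}.$$
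We call $P$ *equitable* for $G$ if nodes in the same cell have the same feature and the same profile. Two graphs are *$P$-equivalent* if $P$ is equitable for both, and every node has the same feature and profile in both.

## 3 Main Results

A generated function is $k$-locally generated for every $k$. Our main result is a converse in which $k$ does not depend on the size of the graph.

**Theorem 3.1 (Three nodes suffice).** *A graph function over $\mathcal G_{n,d}$ is generated if and only if it is $3$-locally generated.*

**Theorem 3.2 (Two nodes do not).** *For every $n\ge10$, there is a permutation-compatible function over $\mathcal G_{n,d}$ that is $2$-locally generated but is not generated.*

Theorem 3.1 preserves continuity and tolerates errors.

**Corollary 3.3.** *A continuous, $3$-locally generated function is generated by a GNN whose maps $\phi_k$ are everywhere continuous.*

**Corollary 3.4.** *Suppose that on each $3$-slice some GNN is within $\varepsilon$ of $F$ at every node. Then a single GNN is within $2n^3\varepsilon$ of $F$ at every node of every graph.*

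Theorem 3.1 and its corollaries are proved in Appendix D, and Theorem 3.2 in Appendix E. Section 3.2 outlines the argument.

### 3.1 Verification of Generated Functions

The local condition can be stated without reference to GNNs. Relabeling the nodes of a set $S$ makes every outside node permute its edges to $S$ in the same way. We now let each outside node choose its own permutation.

**Definition 3.5 (Shuffles).** A *shuffle* of $G$ at $S$ is a graph $G'$ obtained by permuting the weights $(w_{i,j})_{i\in S}$, separately for each $j\notin S$, and permuting the weights of the edges inside $S$. The features and all other weights are kept. The shuffle is *admissible* if $S$ lies in one cell of a partition that is equitable for both $G$ and $G'$.

**Theorem 3.6 (Characterization).** *A graph function $F$ is generated if and only if it is permutation compatible and*
$$F(G')=F(G)\quad\text{for every admissible shuffle $G'$ of $G$ at a set of at most three nodes.} \tag{2}$$

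Given permutation compatibility, it is enough to check (2) for $S\subseteq\{1,2,3\}$. When the features are distinct, all cells are singletons and (2) imposes nothing, in agreement with [8].

**Example 3.7.** Give weight $1$ to the edges of the hexagon $1,2,\dots,6$, weight $0$ to all other edges, and the same feature to all nodes. Take $S=\{1,4\}$, exchange $w_{1,3}$ with $w_{4,3}$, and exchange $w_{1,6}$ with $w_{4,6}$. The result is two triangles, and the partition with one cell shows that this shuffle is admissible. The min-cut value drops from $2$ to $0$, so it violates (2).

### 3.2 The Rewiring Theorem and Proof Sketch

The positive results above rest on the following statement, which is proved in Appendix C.

**Theorem 3.8 (Main Rewiring Theorem).** *Let $G$ and $G^*$ be $P$-equivalent. Then $G$ can be turned into $G^*$ by at most $n^2(n-1)$ admissible shuffles, each at a set of at most three nodes. All intermediate graphs are $P$-equivalent to $G$.*

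**Remark 3.9.** Unlike its unweighted counterpart, Theorem 3.8 does not follow from a general fact about degree sequences. For even $n\ge4$, put the weights $1,2$ alternately on a Hamilton cycle, and give all other edges distinct weights larger than $2$. Exactly one other weighting has the same multiset of weights at every node, namely the one that interchanges $1$ and $2$. It takes $n/2$ nodes to cover the edges on which the two differ.

The proof of Theorem 3.1 has four steps.

**(i) Repairing defects.** We allow intermediate weightings in which two nodes of one cell have wrong profiles, with opposite errors. Such a weighting can be repaired by changing only the edges at those two nodes.

**(ii) Fixing one node at a time.** We enlarge a set $T$ of nodes on which the current graph agrees with $G^*$. Adding a node $u$ to $T$ requires cyclic sequences of exchanges, each between an edge containing $u$ and an edge avoiding $u$. After each exchange, we collect the errors at $u$ and one other node. The repairs of consecutive weightings then differ at three nodes if the exchanged edges meet, and at four nodes if they are disjoint.

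**(iii) Removing the fourth node.** An exchange of disjoint edges forces a chain of swaps between two nodes $p$ and $r$. We perform these swaps one at a time, in such a way that $p$ and $r$ always have correct profiles. The error travels along the other endpoints of the swapped edges, and each step involves three of those endpoints.

**(iv) Constructing the GNN.** Steps (i)–(iii) give Theorem 3.8, so a $3$-locally generated function takes equal values on $P$-equivalent graphs. It is also permutation compatible. Hence it factors through the states of one fixed GNN, and one more iteration outputs it.

## 4 Weights of Higher Arity

Let $2\le q\le n$. A *$q$-graph* has features as before and a weight $w_e$ on every $q$-element set $e\subseteq[n]$, again called an edge. A GNN on $q$-graphs replaces (1) by
$$h_i^{(k)}=\sum_{e\ni i}\phi_k\Big(h_i^{(k-1)},\ \#\{h_j^{(k-1)}\mid j\in e\setminus\{i\}\},\ w_e\Big). \tag{3}$$
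The remaining definitions of Section 2 carry over, with $G^\pi$ having the weight $w_{\pi(e)}$ on $e$.

**Theorem 4.1.**

*(i) Any two $P$-equivalent $q$-graphs are joined by at most $q\binom nq$ steps through $P$-equivalent $q$-graphs, such that consecutive $q$-graphs lie in a common $2q$-slice.*

*(ii) A function of $q$-graphs is generated if and only if it is $2q$-locally generated.*

Part (i) is proved in Appendix B and part (ii) in Appendix D.

A *$(d_1,\dots,d_s)$-factorization* of the complete $q$-uniform hypergraph on $[n]$ divides its edges into $s$ labeled classes, so that every vertex lies in exactly $d_a$ edges of class $a$. Baranyai [4] proved that factorizations with all $d_a=1$ exist whenever $q$ divides $n$. Using the class labels as weights, constant features, and a single cell in Theorems 4.1 and 3.8 gives the following.

**Corollary 4.2.** *Any two $(d_1,\dots,d_s)$-factorizations are joined by a sequence of such factorizations in which each step reassigns only edges that meet a set of at most $2q$ vertices. For $q=2$, three vertices suffice.*

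## 5 Higher-Order Weisfeiler–Lehman Tests Versus GNN

One might expect every level of the Weisfeiler–Lehman hierarchy to obey a similar principle with a larger constant. It turns out that only the first level does.

Write $(G,i)\equiv_k(G',j)$ if the two nodes satisfy the same formulas of first-order logic with counting quantifiers and $k+1$ variables. The language has a predicate for each feature value and each weight value. This is the equivalence computed by the $k$-dimensional Weisfeiler–Lehman test [5], and it describes the power of higher-order GNNs [3, 14]. We call $F$ *$k$-WL invariant on $\mathcal U$* if $f_i(G)=f_j(G')$ whenever $G,G'\in\mathcal U$ and $(G,i)\equiv_k(G',j)$.

**Proposition 5.1.** *For every $k\ge2$, there is an integer $t$ with the following property. For every $m\ge2$ and $n=tm$, some graph function is $k$-WL invariant on every $(m-1)$-slice but not on $\mathcal G_{n,d}$.*

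The proof is in Appendix F. The higher tests recognize when a graph consists of $m$ copies of each node of a smaller graph, and altering fewer than $m$ nodes cannot change that smaller graph.

## Conclusion

Whether a GNN can generate a function of weighted graphs is decided three nodes at a time, and three is optimal. For arity $q\ge3$, we proved the bound $2q$, and we do not know whether it must grow with $q$. We also do not know the best factor in Corollary 3.4.

## A Preliminaries for appendices

In Appendices A and B the arity $q$ is arbitrary. Graphs are the case $q=2$.

We encode multisets by power sums, as in [14]. For multisets of $M$ vectors, let $\psi_M(y)$ list all monomials of degree $1,\dots,M+1$ in the coordinates of $y$. The sum of $\psi_M$ over the multiset determines, for every linear form, the first $M$ power sums of its values. By Newton's identities, it determines the multiset of those values. Given two multisets, we can choose a linear form that is injective on their union. Hence the sum determines the multiset.

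We do not use the vector encoding proposed in [8]. It records only pairs of coordinates, so it does not separate the four vectors of even weight in $\{0,1\}^3$ from the four of odd weight.

**Lemma A.1.**

*(a) Every GNN is permutation compatible and takes equal values on $P$-equivalent $q$-graphs.*

*(b) There is a GNN with polynomial maps $\phi_k$ whose states $\beta_i=h_i^{(2n)}$ have the following property. If $\beta_i(G)=\beta_j(G')$, then there are a partition $P$ and a permutation $\pi$ with $\pi(i)=j$ such that $G$ and $(G')^\pi$ are $P$-equivalent.*

*(c) If $\beta_i(G)=\beta_j(G')$ implies $f_i(G)=f_j(G')$ for all $G,G'\in\mathcal U$ and all $i,j$, then $F$ is generated on $\mathcal U$.*

*Proof.* (a) Permutation compatibility follows by induction on $k$, by reindexing the sum (3). For two $P$-equivalent $q$-graphs, suppose that the state $h^{(k-1)}_i$ depends only on the cell of $i$ and is the same in both. This holds for the features. The sum (3) is then determined by the cell and the profile of $i$, so the same holds for $h_i^{(k)}$.

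(b) Put $M=\binom{n-1}{q-1}$ and
$$\phi_k(h,Y,w)=\Big(\frac hM,\ \psi_M\Big(\sum_{y\in Y}\psi_{q-1}(y),\,w\Big)\Big).$$
Then $h_i^{(k)}$ determines $h_i^{(k-1)}$ and the multiset of the pairs $(Y,w_e)$ that occur in (3). Each other node shares $\binom{n-2}{q-2}\ge1$ edges with $i$. So $h_i^{(k)}$ also determines $\#\{h_l^{(k-1)}\mid l\ne i\}$.

Let $Q_k$ partition the $2n$ nodes of $G$ and $G'$ according to their states $h^{(k)}$. Each $Q_{k+1}$ refines $Q_k$, so $Q_{k+1}=Q_k$ for some $k\le 2n-1$. From $\beta_i(G)=\beta_j(G')$ we get $h_i^{(k+1)}(G)=h_j^{(k+1)}(G')$. Hence there is a permutation $\pi$ with $\pi(i)=j$ and
$$h_l^{(k)}(G)=h_{\pi(l)}^{(k)}(G')=h_l^{(k)}\big((G')^\pi\big)\qquad\text{for all } l.$$
Let $P$ partition $[n]$ according to this common value. Since $Q_{k+1}=Q_k$, the state $h_l^{(k+1)}$ is constant on each cell and is the same in $G$ and $(G')^\pi$. This state determines the feature and the profile of $l$, which proves $P$-equivalence.

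(c) By hypothesis, there is a map $\rho$ with $f_i=\rho\circ\beta_i$ on $\mathcal U$ for all $i$. Add an iteration with $\phi_{2n+1}(h,Y,w)=\rho(h)/M$. ∎

## B Proof of Theorem 4.1(i)

Fix $P$-equivalent $q$-graphs $G$ and $G^*$. The features never change, so we ignore them.

**Colorings.** A *color* is a pair $(\operatorname{type}(e),w_e)$ that occurs in $G^*$. Let $C$ be the finite set of colors. A *coloring* $c$ assigns to every edge a color of the type of that edge. Let $c^*$ be the coloring of $G^*$. We identify colors with the basis vectors of $\mathbb Z^C$ and define the *defect* of a node $v$ by
$$\delta_c(v)=\sum_{e\ni v}c(e)-\sum_{e\ni v}c^*(e).$$
Its coordinates sum to zero. We drop the subscript when the coloring is clear. A coloring is *balanced* if all defects vanish. The balanced colorings correspond exactly to the $q$-graphs that are $P$-equivalent to $G^*$. A *move at $S$* is a passage between two balanced colorings that agree on all edges disjoint from $S$.

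**Switches.** Let $p\ne r$ lie in one cell. Define a directed multigraph $D_{pr}$ on $C$, with loops allowed. For each $(q-1)$-set $Y$ avoiding $p$ and $r$, it has an arc, named $Y$, from $c(Y\cup\{p\})$ to $c(Y\cup\{r\})$. To *switch* this arc is to exchange the colors of these two edges.

The two edges have the same type, so a switch produces a coloring. It preserves $\delta(p)+\delta(r)$ and the defects of all other nodes. Switching a directed path from $s$ to $s'$ adds $s'-s$ to $\delta(p)$, and switching a directed cycle changes no defect.

Edges containing both $p$ and $r$ contribute equally to both nodes, and $p$ and $r$ have the same profile in $G^*$. Therefore
$$\operatorname{outdeg}(s)-\operatorname{indeg}(s)=\delta(p)_s-\delta(r)_s\qquad\text{for all }s\in C. \tag{4}$$

**Lemma B.1.** *Let $S$ be a nonempty subset of a cell, and suppose that $\sum_{v\in S}\delta(v)=a-b$ for colors $a,b$, possibly equal. Then switches between nodes of $S$ lead to a coloring in which one node of $S$ has defect $a-b$ and the other nodes of $S$ have defect $0$.*

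*Proof.* Among the colorings reachable by such switches, choose one that minimizes $\sum_{v\in S}\|\delta(v)\|_2^2$. Suppose that $\delta(p)_s\ge\delta(r)_s+2$ for some $p,r\in S$ and $s\in C$.

No arc of $D_{pr}$ leaves the set of colors reachable from $s$, so the sum of (4) over that set is at most zero. The set therefore contains a color $s'$ with $\delta(p)_{s'}\le\delta(r)_{s'}-1$. Switching a directed path from $s$ to $s'$ changes the minimized quantity by
$$2\big(\delta(r)_s-\delta(p)_s+1\big)+2\big(\delta(p)_{s'}-\delta(r)_{s'}+1\big)\le-2,$$
a contradiction.

Thus, for each $s$, the integers $\delta(v)_s$ with $v\in S$ differ by at most one. If their sum is $0$, they all vanish. If their sum is $\pm1$, exactly one is nonzero. This settles the case $a=b$. If $a\ne b$, the entry $+1$ in coordinate $a$ and the entry $-1$ in coordinate $b$ belong to the same node, because the coordinates of each defect sum to zero. ∎

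**Repairs.** Suppose that a coloring $N$ has zero defect outside two nodes $u,r$ of one cell, and that $\delta(u)+\delta(r)=0$. By Lemma B.1, some balanced coloring agrees with $N$ on all edges avoiding $u$ and $r$. We call any such coloring a *repair of $N$ at $\{u,r\}$*.

**Proof of Theorem 4.1(i).** Say that $c$ *agrees with $c^*$ on* $T\subseteq[n]$ if, for every $Z\subseteq T$ and $a\in C$, the two colorings have equally many edges $e$ of color $a$ with $e\cap T=Z$. Summing profiles over all nodes shows that every balanced coloring agrees with $c^*$ on $\emptyset$. Agreement on $[n]$ means $c=c^*$.

Let $c$ be balanced and agree with $c^*$ on $T$. Let $u\notin T$ and $T'=T\cup\{u\}$. We will reach agreement on $T'$ in at most $\binom{n-1}{q-1}$ moves, each at a set of at most $2q$ nodes. Since $n\binom{n-1}{q-1}=q\binom nq$, this proves the claim.

*Step 1: Finding a cycle of exchanges.* Let $m_c(Y,a)$ count the edges $e$ of color $a$ with $e\cap T'=Y$. Switches between two nodes outside $T'$ preserve all these counts. For $Z\subseteq T$, put
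$$g(Z,a)=m_c(Z\cup\{u\},a)-m_{c^*}(Z\cup\{u\},a)=m_{c^*}(Z,a)-m_c(Z,a), \tag{5}$$
where the second equality is agreement on $T$. Agreement on $T'$ is equivalent to $g=0$. For each color $a$, each $Z\subseteq T$ and each type $\tau$,
$$\sum_{Z'\subseteq T}g(Z',a)=0,\qquad \sum_{a'\text{ of type }\tau}g(Z,a')=0. \tag{6}$$
The first identity says that $\delta(u)=0$. The second holds because the type of an edge does not depend on the coloring.

Suppose that $g$ is nonzero at some color of type $\tau$. Form a digraph on the colors of type $\tau$ and the subsets of $T$. It has an arc $a\to Z$ when $g(Z,a)>0$ and an arc $Z\to a$ when $g(Z,a)<0$. By (6), every vertex with an incoming arc has an outgoing arc. So there is a simple directed cycle
$$a_0\to Z_1\to a_1\to\cdots\to Z_k\to a_k=a_0,\qquad k\ge2.$$
The sets $Z_i$ are distinct. By rotating the cycle, we may assume that $Z_i\ne\emptyset$ for all $i\ge2$.

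*Step 2: Performing the exchanges.* We construct colorings $N_0=c,N_1,\dots,N_k$ and nodes $r_1,\dots,r_k\notin T'$ in the cell of $u$, with the following properties for $1\le i\le k$.

- **(A)** In $N_i$, we have $\delta(u)=a_i-a_0=-\delta(r_i)$, and all other defects vanish.
- **(B)** From $N_{i-1}$ to $N_i$, the counts $m(Z_i\cup\{u\},a_{i-1})$ and $m(Z_i,a_i)$ fall by one, and the counts $m(Z_i\cup\{u\},a_i)$ and $m(Z_i,a_{i-1})$ rise by one. No other count changes.

Suppose that $N_{i-1}$ has been constructed. By (B) and the distinctness of the sets $Z_j$, its counts at $Z_i$ and $Z_i\cup\{u\}$ are still those of $c$. By (5), it therefore has

- an edge $e_i$ of color $a_{i-1}$ with $e_i\cap T'=Z_i\cup\{u\}$, and
- an edge $e_i'$ of color $a_i$ with $e_i'\cap T'=Z_i$.

Exchange their colors. This changes the counts as in (B). It adds $a_i-a_{i-1}$ to the defects on $e_i\setminus e_i'$ and subtracts it on $e_i'\setminus e_i$. In particular, $\delta(u)$ becomes $a_i-a_0$. With $\triangle$ denoting symmetric difference, put
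$$S_1=e_1\triangle e_1',\qquad S_i=(e_i\triangle e_i')\cup\{r_{i-1}\}\quad(i\ge2).$$
All defects outside $S_i$ vanish, and $S_i\cap T'=\{u\}$.

Since $e_i$ and $e_i'$ have the same type, each cell $A$ meets $e_i\setminus e_i'$ and $e_i'\setminus e_i$ in equally many nodes. Hence the defects on $S_i\cap A$ sum to zero. Apply Lemma B.1 to each nonempty set $(S_i\setminus\{u\})\cap A$. For the cell of $u$, this set is nonempty and has total defect $a_0-a_i$, which the lemma places on one node $r_i$. In every other cell, the lemma removes all defects.

Call the result $N_i$. It satisfies (A). It also satisfies (B), because all switches were between nodes outside $T'$.

*Step 3: Passing to balanced colorings.* Since $a_k=a_0$, the coloring $N_k$ is balanced. Put $c_0=N_0$ and $c_k=N_k$. For $0<i<k$, let $c_i$ be any repair of $N_i$ at $\{u,r_i\}$.

The colorings $N_{i-1}$ and $N_i$ agree on the edges disjoint from $S_i$. Moreover, $S_i$ contains $u$ and $r_i$, and it contains $r_{i-1}$ when $i\ge2$. So the passage from $c_{i-1}$ to $c_i$ is a move at $S_i$. Both $e_i$ and $e_i'$ contain $Z_i$, which is nonempty for $i\ge 2$. Therefore
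$$|S_1|\le2q,\qquad |S_i|\le2(q-1)+1\quad(i\ge2).$$

By (B), the coloring $c_k$ still agrees with $c^*$ on $T$, and these $k$ moves have decreased $\sum_{Z,a}|g(Z,a)|$ by $2k$. This sum is initially at most $2\binom{n-1}{q-1}$. Repeating the three steps therefore gives $g=0$ within $\binom{n-1}{q-1}$ moves. ∎

## C Proof of Theorem 3.8

We keep the notation of Appendix B with $q=2$. We write $uv$ for the edge $\{u,v\}$ and name each arc of $D_{pr}$ by its single node. A move is *small* if it is at a set of at most three nodes of one cell.

**Lemma C.1.** *Let $c$ be balanced. Let $u,v,p,r$ be distinct nodes, with $u,v$ in a cell $A$ and $p,r$ in a cell $A'$, where $A=A'$ is allowed. Suppose that $c(up)=a$ and $c(vr)=b\ne a$. Then there is a coloring $N$ with the following properties.*

1. *$N$ arises from $c$ by switching some arcs of $D_{pr}$ and then exchanging the colors of two edges. One is $up$ or $ur$ and has color $a$. The other is $vr$ and has color $b$.*
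2. *In $N$, we have $\delta(u)=b-a=-\delta(v)$, and all other defects vanish.*
3. *Some repair of $N$ at $\{u,v\}$ is reached from $c$ by at most $n$ small moves.*

*Proof.* By (4), every vertex of $D_{pr}$ has equal in-degree and out-degree. So the arc $u$ lies on a directed cycle $\Gamma$, possibly a loop.

*Case 1: $\Gamma$ does not contain the arc $v$.* Switch $\Gamma$. This is a move at $\{p,r\}$, after which $ur$ has color $a$ and $vr$ still has color $b$. Exchange these two colors to obtain $N$. Any repair of $N$ at $\{u,v\}$ is reached by one further move, at $\{u,v\}$.

*Case 2: $\Gamma$ contains the arc $v$.* Let $v,z_1,\dots,z_\ell,z_{\ell+1}=u$ be the consecutive arcs of $\Gamma$ from $v$ to $u$. These are distinct nodes, all different from $p$ and $r$. Put $b_0=b$ and $b_j=c(rz_j)$ for $1\le j\le\ell$. Since the arcs are consecutive,
$$c(pz_{j+1})=b_j\quad(0\le j\le\ell),\qquad b_\ell=c(pu)=a.$$
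As $a\ne b$, we have $\ell\ge1$. The edges $rv$ and $pz_1$ have the same color, hence the same type, so $z_1\in A$. In the same way, $z_j\in A$ implies $z_{j+1}\in A$.

For $0\le j\le\ell$, obtain $M_j$ from $c$ by switching the arcs $z_1,\dots,z_j$, giving $rv$ the color $b_j$, and giving $pz_{j+1}$ the color $b_0$. All these edges have the same type, so $M_j$ is a coloring, and $M_0=c$. The changes are as follows.

| Edges | Colors in $c$ | Colors in $M_j$ |
|---|---|---|
| $pz_1,\dots,pz_j,\ pz_{j+1}$ | $b_0,\dots,b_{j-1},\ b_j$ | $b_1,\dots,b_j,\ b_0$ |
| $rv,\ rz_1,\dots,rz_j$ | $b_0,\ b_1,\dots,b_j$ | $b_j,\ b_0,\dots,b_{j-1}$ |

Thus $p$, $r$ and $z_1,\dots,z_j$ have zero defect in $M_j$. The only defects that can be nonzero are
$$\delta(v)=b_j-b_0=-\delta(z_{j+1}).$$

Let $R_0=c$, and for $j\ge1$ let $R_j$ be a repair of $M_j$ at $\{v,z_{j+1}\}$. The colorings $M_{j-1}$ and $M_j$ can differ only on $rv$, $pz_j$, $rz_j$ and $pz_{j+1}$. Each of these edges meets $\{v,z_j,z_{j+1}\}\subseteq A$, and this set also contains the nodes used in the repairs $R_{j-1}$ and $R_j$. So the passage from $R_{j-1}$ to $R_j$ is a small move.

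Take $N=M_\ell$. It arises by switching $z_1,\dots,z_\ell$ and exchanging the colors of $up$ and $vr$. It has the required defects, and its repair $R_\ell$ is reached in $\ell\le n$ small moves. ∎

**Proof of Theorem 3.8.** Run the proof of Theorem 4.1(i), which uses at most $n(n-1)$ exchanges. If $e_i$ and $e_i'$ meet, then $e_i\triangle e_i'$ consists of $u$ and one other node of its cell. The move at $S_i$ is then small.

If $e_i$ and $e_i'$ are disjoint, then $Z_i=\emptyset$. So $i=1$, and $N_0$ is balanced. As the two edges have the same type, we can write $e_1=up$ and $e_1'=vr$ with $v$ in the cell of $u$ and $r$ in the cell of $p$. Here $v,p,r\notin T'$. Take $N_1$ and its repair $c_1$ from Lemma C.1, and put $r_1=v$. Property 2 of the lemma gives (A). Property 1 gives (B), because switches between $p$ and $r$ preserve the counts. The rest of the proof is unchanged. In total, we use at most $n^2(n-1)$ small moves.

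It remains to see that a small move at $S$ is an admissible shuffle. A node outside $S$ keeps its profile and its weights to all other nodes outside $S$. So its weights to $S$ are permuted. The multiset of all weights in the graph is also unchanged, so the weights inside $S$ are permuted. The partition $P$ shows that this shuffle is admissible. ∎

## D Proofs of Theorems 3.1, 3.6 and 4.1(ii) and of Corollaries 3.3 and 3.4

**Proof of Theorems 3.1 and 3.6.** A generated function is clearly $3$-locally generated.

Let $F$ be $3$-locally generated. For a transposition $\pi$, the graphs $G$ and $G^\pi$ lie in a common $2$-slice. On that slice $F$ equals a GNN, so Lemma A.1(a) gives $f_i(G^\pi)=f_{\pi(i)}(G)$. Since $(G^\pi)^\tau=G^{\pi\circ\tau}$ and transpositions generate all permutations, $F$ is permutation compatible.

Next, let $G'$ be an admissible shuffle of $G$ at a set of at most three nodes, with partition $P$. The shuffle permutes weights among edges of the same type. It therefore preserves the number of edges of each type and weight. These numbers determine the sum of the profiles over each cell. As $P$ is equitable for both graphs, they determine each profile. So $G$ and $G'$ are $P$-equivalent. They also lie in a common $3$-slice, and Lemma A.1(a) gives (2).

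Finally, let $F$ be permutation compatible and satisfy (2). By Theorem 3.8, it takes equal values on $P$-equivalent graphs, for every $P$. If $\beta_i(G)=\beta_j(G')$, then the permutation of Lemma A.1(b) gives
$$f_i(G)=f_i\big((G')^\pi\big)=f_j(G'). \tag{7}$$
By Lemma A.1(c), $F$ is generated. The three conditions are therefore equivalent. ∎

**Proof of Theorem 4.1(ii).** Let $F$ be $2q$-locally generated. It is permutation compatible by the argument above. By Lemma A.1(a), it is unchanged by each step in Theorem 4.1(i). So (7) holds, and Lemma A.1(c) applies. The converse is immediate. ∎

**Proof of Corollary 3.3.** The maps $\phi_1,\dots,\phi_{2n}$ of Lemma A.1 are polynomials, so only $\rho$ needs attention.

The vector $\beta_1(G)$ contains $h_1^{(2)}$. This contains $h_1^{(1)}$ and the sums over $j\ne1$ of the squared coordinates of $h_j^{(1)}$. Each $h_j^{(1)}$ contains $x_j$ and $\sum_{l\ne j}w_{j,l}^2$. Hence a bound on $\beta_1(G)$ gives a bound on $G$, and $\beta_1$ is a proper continuous map between Euclidean spaces. It is therefore closed, and it is a quotient map onto its closed image $K$.

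Since $\rho\circ\beta_1=f_1$ is continuous, $\rho$ is continuous on $K$. By permutation compatibility, every $\beta_i$ has image $K$. Extend $\rho$ from $K$ to the whole space by Tietze's theorem. ∎

**Proof of Corollary 3.4.** We compare $F$ with a GNN on the relevant slice. An admissible shuffle at a set of at most three nodes then changes each $f_i$ by at most $2\varepsilon$. Likewise, $\|f_i(G^\tau)-f_{\tau(i)}(G)\|\le2\varepsilon$ for each transposition $\tau$.

Suppose that $\beta_i(G)=\beta_j(G')$. The permutation in Lemma A.1(b) is a product of at most $n-1$ transpositions. With Theorem 3.8, this gives
$$\|f_i(G)-f_j(G')\|\le2\varepsilon\big(n^2(n-1)+n-1\big)\le2n^3\varepsilon.$$
For each attained value $y$, choose one pair $(G,i)$ with $\beta_i(G)=y$ and set $\rho(y)=f_i(G)$. The GNN with outputs $\rho\circ\beta_i$ has the required accuracy. ∎

## E Proof of Theorem 3.2

For a Latin square $L$ of order five on the symbols $1,\dots,5$, define a graph $G_L$ as follows. Five *row nodes* share one feature, and five *column nodes* share a second feature. Each of the other $n-10$ nodes has a feature of its own. The edge between row $i$ and column $j$ has weight $L_{i,j}$, and all other weights are $0$. All graphs $G_L$ are $P$-equivalent, where $P$ is the partition by features.

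Index rows and columns by $\mathbb Z_5$. Let $L^0_{i,j}=1+((i+j)\bmod5)$ and
$$L^1=\begin{pmatrix}1&2&3&4&5\\2&1&4&5&3\\3&4&5&1&2\\4&5&2&3&1\\5&3&1&2&4\end{pmatrix}.$$
The square $L^1$ has a $2\times2$ Latin subsquare. The square $L^0$ has none, because one in rows $i\ne i'$ would give $2(i-i')=0$ in $\mathbb Z_5$. Hence $G_{L^0}$ and $G_{L^1}$ are not isomorphic, where isomorphisms preserve features and weights.

For all $i$, let $f_i(G)=1$ if $G\cong G_{L^0}$ and $f_i(G)=0$ otherwise. This function is permutation compatible. By Lemma A.1(a), it is not generated.

To show that it is $2$-locally generated, we use Lemma A.1(c). Let $G$ and $G'$ lie in a common slice at $S$ with $|S|\le2$, let $\beta_i(G)=\beta_j(G')$, and suppose that $G\cong G_{L^0}$. We must show that $G'\cong G$. Relabeling both graphs, we may assume that $G=G_{L^0}$.

By Lemma A.1(b), after some relabeling of $G'$, each node has the same feature as in $G$ and the same multiset of pairs (feature of another node, weight to that node). So $G'$ is isomorphic to the graph of a Latin square. The features of $G$ and $G'$ agree outside $S$, and hence they agree on $S$ up to order. After transposing the nodes of $S$ in $G'$ if necessary, we have $G'=G_L$, where $L$ agrees with $L^0$ outside the rows and columns in $S$.

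If $S$ contains at most one row and at most one column, then $L=L^0$. Indeed, each column outside $S$ has at most one undetermined entry, which the Latin property forces. After that, each row has at most one undetermined entry.

Otherwise, by symmetry, $S$ consists of two rows $r\ne r'$. Then $L$ arises from $L^0$ by exchanging the entries of these rows in some set $J$ of columns. Row $r$ keeps its set of symbols, so $r+J=r'+J$. As $r-r'$ generates $\mathbb Z_5$, the set $J$ is empty or equals $\mathbb Z_5$. In both cases $G'\cong G$. ∎

## F Proof of Proposition 5.1

We use two published facts.

- For every $k$, there are non-isomorphic simple graphs $H_0,H_1$ of the same order $t$ that satisfy the same counting sentences with $k+1$ variables [5].
- Two finite structures, possibly with distinguished elements, satisfy the same counting formulas with $k+1$ variables if and only if Duplicator wins the bijective game with $k+1$ pairs of pebbles, started with those elements pebbled [11].

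In each round of this game, Spoiler lifts a pair of pebbles, Duplicator names a bijection between the structures, and Spoiler places the pair on an element and its image. Duplicator wins if the pebbles always define a partial isomorphism.

For a simple graph $H$ of order $t$, let $H[m]\in\mathcal G_{n,d}$ have the nodes $(v,s)$ with $v\in V(H)$ and $s\in[m]$, all with feature zero. Distinct copies of the same vertex are joined with weight $2$. Copies of different vertices are joined with weight $1$ if those vertices are adjacent in $H$, and with weight $0$ otherwise. For all $i$, let $f_i(G)=1$ if $G\cong H_0[m]$ and $f_i(G)=0$ otherwise.

**$F$ is not $k$-WL invariant on $\mathcal G_{n,d}$.** Duplicator wins on $H_0[m]$ and $H_1[m]$ by playing $(v,s)\mapsto(g(v),s)$ whenever her strategy on $H_0$ and $H_1$ prescribes $g$. The position after one round gives nodes $i,j$ with $(H_0[m],i)\equiv_k(H_1[m],j)$. The two graphs are not isomorphic, since contracting the cliques of weight $2$ recovers $H_0$ and $H_1$. So $f_i(H_0[m])\ne f_j(H_1[m])$.

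**$F$ is $k$-WL invariant on every $(m-1)$-slice.** Let $G$ and $G'$ lie in a common slice at $S$ with $|S|<m$. Suppose that $(G,i)\equiv_k(G',j)$ and $G\cong H_0[m]$. We must show that $G'\cong H_0[m]$.

Write $x\sim y$ if $x=y$ or $w_{x,y}=2$. The following statements hold in $G$ and use at most three variables, so they hold in $G'$.

- All features are zero, and all weights lie in $\{0,1,2\}$.
- The relation $\sim$ is transitive, and each of its classes has exactly $m$ elements.
- If $x\sim y$ and $x\not\sim z$, then $w_{x,z}=1$ if and only if $w_{y,z}=1$.

Hence $G'\cong H[m]$ for some simple graph $H$ of order $t$. Since $|S|<m$, we can choose a node outside $S$ from each $\sim$-class of $G$. These $t$ nodes induce a copy of $H_0$ in $G$, and therefore also in $G'$. No two of them are joined with weight $2$, so they represent all $t$ classes of $G'$. It follows that $H\cong H_0$. ∎
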